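# Socially Fair Clustering When Every Group Has Its Own Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study socially fair clustering for groups that disagree about distances. We are given a set of points and $\ell$ metrics on it, one for each group. The goal is to find one partition into $k$ clusters that minimizes the largest $k$-medians, $k$-means, or $\ell_p$-cost over the groups. Every group counts all points with unit weight and chooses its own center for each cluster.

For every fixed $p\ge 1$, we give a randomized $O\big(\frac{\log \ell}{\log\log\log \ell}\big)$-approximation algorithm for arbitrary metrics. The best earlier bound we are aware of is $O(\ell)$. We prove that our ratio, including its triple logarithm, is optimal up to a constant factor, even for line metrics, unless $\mathrm{NP}\subseteq \mathrm{BPTIME}\big(n^{O((\log\log n)^2)}\big)$. We also give a constant-factor approximation that uses $O(k\log \ell)$ clusters.

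## 1 Introduction

A clustering that is good on average may serve some group of people badly. Socially fair clustering, proposed by Abbasi et al. (2021) and Ghadiri et al. (2021), therefore minimizes the cost of the worst-off group. Anthony et al. (2010) had studied the same objective in robust optimization. For fixed $p$, its approximability is settled. Makarychev and Vakilian (2021) gave an $O(\log \ell/\log\log \ell)$-approximation for $\ell$ groups, which matches the hardness result of Bhattacharya et al. (2014).

These results assume that all groups agree on which points are similar. This assumption often fails. Suppose that we sort a catalog into $k$ categories, and each group of users judges the similarity of items by its own ratings. The groups now correspond to sets of *columns* of the data matrix rather than sets of rows, and each of them induces a different metric. We ask how well a single clustering can serve all of them.

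**Definition 1 (Multi-Metric Socially Fair $\ell_p$-Clustering).** We are given a set $P$ of $n$ points, metrics $d_1,\dots,d_\ell$ on $P$, and an integer $k$. Distinct points may be at distance $0$. The cost of a cluster $C\subseteq P$ for group $j$ is
$$\operatorname{cost}_j(C)=\min_{c\in P}\sum_{u\in C}d_j(u,c)^p .$$
The goal is to find a partition $\mathcal C$ of $P$ into at most $k$ clusters that minimizes
$$\operatorname{fair-cost}(\mathcal C)=\max_{j\in[\ell]}\sum_{C\in\mathcal C}\operatorname{cost}_j(C).$$

Allowing centers from an ambient space changes all costs by a factor of at most $2^p$. So our results also apply to Euclidean $k$-means with groups of columns, where the centroid of a cluster is the best center for every group.

Ordinary clustering in the metric $(\sum_j d_j^p)^{1/p}$ gives an $O(\ell)$-approximation for fixed $p$. We know of no better bound in the literature. The closest work is by Chakrabarty et al. (2025). In their model the metrics share a set of $k$ *centers*, and each metric assigns points to centers in its own way. They give constant-factor approximations for two metrics. They also show that for three metrics no finite factor is possible unless $\mathrm P=\mathrm{NP}$.

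**Our Results.** We determine the approximability of the problem in which the metrics share the *partition*. Throughout the paper, $p\ge1$ is fixed, and hidden constants depend only on $p$. We do not optimize this dependence.

**Theorem 2.** There is a randomized algorithm, running in expected polynomial time, that computes an $O\big(\frac{\log\ell}{\log\log\log\ell}\big)$-approximation for multi-metric socially fair $\ell_p$-clustering.

**Theorem 3.** There is a constant $c>0$ such that no randomized polynomial-time algorithm approximates the problem within $c\,\frac{\log\ell}{\log\log\log\ell}$, unless $\mathrm{NP}\subseteq \mathrm{BPTIME}\big(n^{O((\log\log n)^2)}\big)$. This holds even if every $d_j$ is a line metric.

**Theorem 4.** There is a randomized algorithm, running in expected polynomial time, that finds a partition into $O(k\log\ell)$ clusters whose fair cost is $O(1)$ times the optimal cost for $k$ clusters.

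Under this complexity assumption, the threshold exceeds the single-metric one by a factor of only $\Theta(\log\log\ell/\log\log\log\ell)$.

The single-metric problem allows each group to have its own weights on the points. Such weights cannot be added to Definition 1. Indeed, take the uniform metric on the vertices of a graph, and for each edge create a group with weight only on its endpoints. Then the partitions of cost $0$ are exactly the proper $k$-colorings.

The algorithm of Makarychev and Vakilian starts from the filtering step of Charikar et al. (2002), which sorts the points by their distance to the fractional centers. With many metrics there is no common order. Moreover, a cluster may contain no point that is a good center for all groups. We use three ideas instead.

1. We write an LP relative to a current clustering. Each LP solution offers two moves. One removes clusters and increases the cost. The other adds clusters and resets the cost. By alternating them we reach $k$ clusters with only a constant number of cost increases after the last reset.
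2. We smooth each metric by one step of a random walk obtained from the LP. We prove that the *pointwise maximum* of the smoothed metrics costs $O(1)$ times the optimum per fractional cluster, regardless of $\ell$ (Lemma 12). This maximum tells us which centers to sample.
3. We compute a fractional, or *soft*, clustering with ratio $O(\log\ell/\log\log\ell)$, and only then assign the points. This second rounding produces the triple logarithm. To show that the loss is necessary, we nest one Label Cover instance inside another.

**Related Work.** For a single metric, Ghadiri et al. (2022) obtain constant factors when $\ell$ is constant, and Goyal and Jaiswal (2021) obtain them in time FPT in $k$. Chlamtáč et al. (2022) study other norms of the group costs, and they also use constraints that depend on a partition of the points. Lemma 11 below is an approximate analog of Foster's theorem on effective resistances (Foster, 1949). Its proof adapts the recursive cutting argument of Alev et al. (2018). Our sampling probabilities follow the ideas of Spielman and Srivastava (2011) and Langberg and Schulman (2010). Our reduction uses partition systems like those of Feige (1998) and Bhattacharya et al. (2014).

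## 2 Preliminaries

By duplicating groups, we assume that $\ell$ exceeds a large constant. Let $\Lambda=\log\ell/\log\log\ell$. A star in place of an index denotes summation over that index; for example, $x_{u*}=\sum_v x_{uv}$. We use the inequality $(t_1+\dots+t_r)^p\le r^{p-1}\sum_i t_i^p$ for $t_i\ge 0$ without comment. For distributions $\pi,\pi'$ on $P$, let $d_j^p(\pi,\pi')=\sum_{u,v}\pi(u)\pi'(v)d_j(u,v)^p$. We identify a point with the distribution concentrated on it.

A *soft cluster* is a nonzero function $\mu:P\to[0,1]$. We write $\mu(S)=\sum_{u\in S}\mu(u)$, $|\mu|=\mu(P)$, and $\bar\mu=\mu/|\mu|$. Its *pairwise cost* for group $j$ is
$$\Phi_j(\mu)=\frac1{|\mu|}\sum_{u,v}\mu(u)\mu(v)d_j(u,v)^p=\sum_u\mu(u)\,d_j^p(u,\bar\mu).$$
We identify a set with its indicator function.

**Claim 5.** If $d_j(u,v)^p\le r(u)+r(v)$ for all $u,v$ in the support of $\mu$, then $\Phi_j(\mu)\le 2\sum_u\mu(u)r(u)$. In particular, $\Phi_j(\mu)\le 2^p\sum_u\mu(u)d_j^p(u,\pi)$ for every distribution $\pi$. Also, $\operatorname{cost}_j(C)\le\Phi_j(C)\le 2^p\operatorname{cost}_j(C)$ for every cluster $C$.

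*Proof.* The first statement follows from the definition. For the second, take $r(u)=2^{p-1}d_j^p(u,\pi)$. Taking $\pi$ to be the best center gives the upper bound on $\Phi_j(C)$. The lower bound holds because $\Phi_j(C)$ is the expected cost of a uniformly random center from $C$. ∎

A *soft clustering* of $F\subseteq P$ is a family $\mu_1,\dots,\mu_m$ of soft clusters whose sum is the indicator of $F$. By default $F=P$, and zero functions are dropped whenever they arise. The *cost* of a soft clustering is $\max_j\sum_i\Phi_j(\mu_i)$. Its *diameter* is the largest $d_j(u,v)$ over all $j$ and all $u,v$ in the support of one $\mu_i$. It is *$c$-good* if its cost is at most $c\Lambda$ and its diameter is at most $c$.

By Claim 5, it suffices to design algorithms for the pairwise cost. Let $\mathcal O$ be an optimal partition for this cost. We scale the metrics so that its cost lies in $(2^{-p},1]$; see Appendix A. For distinct $u,v\in O\in\mathcal O$, we have $d_j(u,v)^p\le 2^{p-1}\big(d_j^p(u,\bar O)+d_j^p(v,\bar O)\big)\le 2^{p-1}\Phi_j(O)$. So $\mathcal O$ has diameter at most $2$.

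**Theorem 6 (Chernoff bound).** Let $Z$ be a sum of independent random variables with values in $[0,M]$. Then $\Pr[Z\ge\tau]\le(e\,\mathbf E Z/\tau)^{\tau/M}$ for $\tau>0$, and $\Pr[Z\le \mathbf EZ/2]\le e^{-\mathbf EZ/(8M)}$.

We use two consequences for $M=O(1)$. Each holds with probability at least $1-\ell^{-2}$.

- **(C1)** If $\mathbf EZ=O(\sqrt{\log\ell})$, then $Z=O(\Lambda)$.
- **(C2)** If $\mathbf EZ=O(\Lambda)$, then $Z=O(\log\ell/\log\log\log\ell)$.

To see this, let $\tau$ be a large constant times the claimed bound. Then $\tau/(e\,\mathbf EZ)$ is at least $(\log\ell)^{1/3}$ in (C1) and at least $(\log\log\ell)^{1/2}$ in (C2).

## 3 An LP Relaxation Relative to a Soft Clustering

Fix a soft clustering $\mu_1,\dots,\mu_m$ with $m>k$. Our LP describes how $\mathcal O$ relates to it. All variables are non-negative.

- For $i\in[m]$, variables $x^i_{uv}$ describe an optimal cluster that resembles $\mu_i$, if there is one.
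- Variables $x^0_{uv}$ and $y_v$ describe the remaining optimal clusters, as in the standard $k$-medians LP.
- Variable $\theta_i$ indicates that $\mu_i$ can be dissolved into other soft clusters. The certificate is a flow: for $i\ne h$ in $[m]$, $f^{ih}_{uv}$ is the flow from point $u$ of $\mu_i$ to point $v$ of $\mu_h$.

**LP Relaxation: $\mathrm{RelativeLP}(\mu_1,\dots,\mu_m)$.** For all $u,v\in P$, $j\in[\ell]$, and distinct $i,h\in[m]$:

$$x^*_{u*}=1,\qquad x^0_{uv}\le y_v,\qquad x^i_{uv}\le\tfrac32\,\bar\mu_i(v)\,x^i_{u*} \tag{1}$$
$$\sum_{u,v}x^*_{uv}\,d_j(u,v)^p\le 2 \tag{2}$$
$$\theta_i\le1,\qquad f^{i*}_{**}=\theta_i|\mu_i|/6 \tag{3}$$
$$f^{i*}_{u*}\le\theta_i\mu_i(u),\qquad f^{ih}_{*v}\le\theta_i\mu_h(v),\qquad f^{*h}_{*v}\le\mu_h(v) \tag{4}$$
$$\sum_{u,v}f^{**}_{uv}\,d_j(u,v)^p\le1,\qquad \sum_{u,v}f^{i*}_{uv}\,d_j(u,v)^p\le\theta_i \tag{5}$$
$$x^*_{uv}=f^{**}_{uv}=0\quad\text{if } d_j(u,v)>2 \tag{6}$$
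$$\theta_*\ge m-k+y_*/2 \tag{7}$$

The sum $x^*$ includes $x^0$. The second constraint in (5) plays the role of the distance constraints of Makarychev and Vakilian. It prevents the LP from buying a small fraction of a very expensive closing.

**Lemma 7.** RelativeLP is feasible.

*Proof.* Say that $i$ *owns* $O\in\mathcal O$ if $\mu_i(O)>|O|/2$. Each $O$ has at most one owner. Say that $i$ is *matched* to $O$ if it owns $O$ and $\bar\mu_i(O)\ge2/3$. A cluster of $\mathcal O$ that is not matched is *free*. Say that $i$ is *loose* if more than a third of the mass of $\mu_i$ lies in clusters that $i$ does not own. A matched index is not loose.

For $u,v$ in a free cluster $O$, let $x^0_{uv}=y_v=1/|O|$. For $u,v$ in a cluster $O$ matched to $i$, let $x^i_{uv}=\mu_i(v)/\mu_i(O)$. This value is at most $\frac32\bar\mu_i(v)$ and at most $2/|O|$. Unspecified variables are $0$. Then (1) and (2) hold.

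For a loose $i$, let $\theta_i=1$, and let $f^{ih}_{uv}=\mu_i(u)\mu_h(v)/|O|$ for all $h\neq i$, $O\in\mathcal O$, and $u,v\in O$. The total flow out of $i$ is
$$\sum_O\mu_i(O)\big(1-\mu_i(O)/|O|\big)\ge|\mu_i|/6 .$$
Scale it down so that (3) holds. Constraints (4) follow from $\sum_i\mu_i(O)=|O|$. Constraints (5) follow from $f^{**}_{uv}\le1/|O|$ for $u,v\in O$. Constraint (6) holds since $\mathcal O$ has diameter at most $2$.

It remains to check (7). Suppose that $m_1$ indices are matched, and $m_2$ are neither matched nor loose. An index of the second kind has at least $2/3$ of its mass in clusters that it owns, but less than $2/3$ in each of them. So it owns at least two clusters, and these are free. There are $y_*$ free clusters. Hence $2m_2\le y_*$ and $m_1+y_*\le k$, and therefore
$$\theta_*=m-m_1-m_2\ge m-k+y_*/2 .\qquad∎$$

**Outline of Our Algorithm.** In Step 1, we solve RelativeLP repeatedly and obtain an $O(1)$-good soft clustering with at most $k$ clusters. In Step 2, we round it to a partition.

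## 4 Step 1: Constructing a Good Soft Clustering

### 4.1 Overview

Both of the following lemmas take as input a soft clustering with $m>k$ clusters and a feasible solution of its LP. Both algorithms run in expected polynomial time.

**Lemma 8 (Close).** If the input is $c$-good with $c\ge1$, we can find an $O(c)$-good soft clustering with at most $m-\theta_*/24$ clusters.

**Lemma 9 (Refresh).** There are constants $\beta,c_0\in\mathbb N$, depending only on $p$, such that we can find a $c_0$-good soft clustering with at most $m+\beta\theta_*$ clusters.

Lemma 9 makes no assumption on the cost or the diameter of its input. We first show how the two moves combine.

> **Algorithm 1.** Start from the clustering into singletons, and let $m_0=n$. While the current clustering has $m>k$ clusters:
> 1. Solve RelativeLP for the current clustering.
> 2. If $m+\beta\theta_*<m_0$, apply Refresh and set $m_0$ to the new number of clusters.
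> 3. Otherwise, apply Close.

**Theorem 10.** Algorithm 1 makes $O(n)$ iterations and returns an $O(1)$-good soft clustering with at most $k$ clusters.

*Proof.* Every Refresh decreases $m_0$, so there are at most $n$ of them. Consider a maximal sequence of consecutive Close moves. It starts from a $c_0$-good clustering with $m_0$ clusters. At each of its moves, $m_0-m\le\beta\theta_*$ by the test in line 2, and $m-k\le\theta_*$ by (7). Thus $\theta_*\ge(m_0-k)/(\beta+1)$, and the move removes at least $(m_0-k)/(24(\beta+1))$ clusters. So the sequence has at most $24(\beta+1)$ moves. By Lemma 8, every clustering in it is $O(1)$-good. ∎

### 4.2 Closing Clusters

*Proof of Lemma 8.* Put each $i$ in a set $S$ independently with probability $\theta_i/4$. Let $g^{ih}_{uv}=f^{ih}_{uv}/\theta_i$ for $i\in S$, and $g^{ih}_{uv}=0$ for $i\notin S$. Call a destination $(v,h)$ *available* if $h\notin S$ and $g^{*h}_{*v}\le2\mu_h(v)$. Let $S'$ consist of those $i\in S$ that send at least a quarter of their flow to available destinations. We will close the clusters in $S'$.

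*Number of closed clusters.* Condition on $i\in S$, and fix $(v,h)$ with $h\ne i$. We have $h\in S$ with probability at most $1/4$. By (4), index $i$ sends at most $\mu_h(v)$ to $(v,h)$, and the other indices send at most $\mu_h(v)/4$ in expectation. By Markov's inequality, $(v,h)$ is available with probability at least $1/2$. So the expected fraction of the flow of $i$ that goes to available destinations is at least $1/2$. It follows that $i\in S'$ with conditional probability at least $1/3$.

Hence $\mathbf E|S'|\ge\theta_*/12$. Since $\theta_*\ge1$ by (7), we also have $\mathbf E|S'|^2\le\mathbf E|S|^2\le 5\theta_*^2/16$. By the Paley–Zygmund inequality, $|S'|\ge\theta_*/24$ with probability at least $1/180$.

By (5), $Z_j=\sum_{u,v}g^{**}_{uv}d_j(u,v)^p$ is a sum over $i$ of independent variables in $[0,1]$, and $\mathbf EZ_j\le1/4$. By (C1), all $Z_j$ are $O(\Lambda)$ with probability at least $1-1/\ell$. We resample until both events hold.

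*The new clustering.* Let $\tilde g$ be the part of $g$ that goes from $S'$ to available destinations. For $i\in S'$, let $q_{ih}=\tilde g^{ih}_{**}/\tilde g^{i*}_{**}$. By (3), $\tilde g^{i*}_{**}\ge|\mu_i|/24$, so $q_{ih}|\mu_i|\le24\,\tilde g^{ih}_{**}$. The new soft clusters are
$$\mu'_h=\mu_h+\sum_{i\in S'}q_{ih}\mu_i\qquad(h\notin S').$$
If $q_{ih}>0$, then by (6) the supports of $\mu_i$ and $\mu_h$ are within distance $2$ in every metric. So the new diameter is at most $3c+4$.

To bound the cost, apply Claim 5 to $\mu'_h$ with $\pi=\bar\mu_h$:
$$\sum_h\Phi_j(\mu_h')\le2^p\sum_h\Phi_j(\mu_h)+24\cdot2^p\sum_{i,h,u,v}\tilde g^{ih}_{uv}\,d_j^p(\bar\mu_i,\bar\mu_h).$$
For all $u,v$,
$$d_j^p(\bar\mu_i,\bar\mu_h)\le3^{p-1}\big(d_j^p(u,\bar\mu_i)+d_j(u,v)^p+d_j^p(v,\bar\mu_h)\big).$$
We have $\tilde g^{i*}_{u*}\le\mu_i(u)$ by (4), and $\tilde g^{*h}_{*v}\le2\mu_h(v)$ by availability. So, weighted by $\tilde g$, the three terms sum to at most $c\Lambda$, $Z_j$, and $2c\Lambda$, respectively. The new cost is $O(c\Lambda)$. ∎

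### 4.3 Smoothing the Metrics

A *walk* on a set $F$ is a symmetric non-negative matrix $K$ whose rows $K_u$ sum to $1$. We write $K(u,S)=\sum_{w\in S}K_{uw}$. Let $\lambda_w=\max_uK_{uw}$. The *width* of $K$ is $\kappa=\sum_w\lambda_w$. For example, the walk that moves to a uniformly random point of the same cluster has width equal to the number of clusters.

The *energy* of a metric $d$ is $\mathcal E(d)=\sum_{u,w}K_{uw}d(u,w)^p$. Let
$$\mathcal R_j(u)=\Big(\sum_wK_{uw}d_j(u,w)^p\Big)^{1/p},\qquad\text{so that}\quad\sum_u\mathcal R_j(u)^p=\mathcal E(d_j).$$

The energy of $\max_jd_j$ can be large even when $\kappa=1$, because each point may be an outlier for a different group. The next lemma shows that such outliers are the only reason.

**Lemma 11.** Suppose that $\mathcal E(d_j)\le1$ for all $j$. Let $e(u,w)$ be the largest $d_j(u,w)$ over those $j$ for which
$$d_j(u,w)>12\max\big(\mathcal R_j(u),\mathcal R_j(w)\big),$$
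and let $e(u,w)=0$ if there is no such $j$. Then $V:=\sum_{u,w}K_{uw}e(u,w)^p=O(\kappa)$.

*Proof.* Let $\rho=V/\kappa$, and assume that $\rho\ge1$. Let $\eta=1/(2p)$ and $a_u=\sum_wK_{uw}e(u,w)^p$. Call a pair $u,w$ *long* if $e(u,w)^p>\frac14\max(a_u,a_w)$. The other pairs contribute at most $\frac14\sum_{u,w}K_{uw}(a_u+a_w)=V/2$ to $V$. Define
$$\omega_{uw}=e(u,w)^p+a_u+a_w,\qquad\operatorname{vol}(S)=\sum_{u\in S}\sum_{w\in F}K_{uw}\omega_{uw}.$$
Note that $\operatorname{vol}(F)=3V$.

*The cutting process.* We maintain a partition of $F$, which initially has one part. A point $u$ is *alive* if its current part $X$ satisfies $K(u,X)\ge1/2$. Process the long pairs $u_0,w_0$ in non-increasing order of $s=e(u_0,w_0)$. If both points are alive and lie in the same part $X$, we split $X$ as follows. Let $j$ attain the maximum in the definition of $e(u_0,w_0)$. Split $X$ into
$$X_\tau=\{v\in X:d_j(u_0,v)\le\tau s\}\qquad\text{and}\qquad X\setminus X_\tau,$$
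for a value $\tau\in[1/3,2/3)$ chosen below. This separates $u_0$ from $w_0$.

Since $\mathcal R_j(u_0)<s/12$, Markov's inequality shows that $K_{u_0}$ has mass at most $1/4$ at distance more than $s/3$ from $u_0$. As $u_0$ is alive, $\sum_{v\in X_\tau}\lambda_v\ge K(u_0,X_\tau)\ge1/4$. The same argument applies to $w_0$ and $X\setminus X_\tau$. So every part we create has $\lambda$-mass at least $1/4$, and there are at most $4\kappa$ splits.

*Choosing $\tau$.* Define
$$\operatorname{price}(\tau)=\sum_{u\in X_\tau,\ w\in X\setminus X_\tau}K_{uw}\min(s^p,\omega_{uw}),$$
$$\operatorname{size}(\tau)=\max\big\{1,\ \min(\operatorname{vol}(X_\tau),\operatorname{vol}(X\setminus X_\tau))\big\}.$$
For $i\ge0$, let $T_i$ be the set of $\tau$ with $2^{i-1}<\operatorname{size}(\tau)\le2^i$. Let $Q_i$ be the union of all sets $X_\tau$ and $X\setminus X_\tau$ of volume at most $2^i$. Each of the two families is nested, so $\operatorname{vol}(Q_i)\le2^{i+1}$.

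Every pair separated by some $\tau\in T_i$ has an endpoint in $Q_i$. A pair $u,w$ is separated for a set of values $\tau$ of measure at most $d_j(u,w)/s$. By Hölder's inequality,
$$\int_{T_i}\operatorname{price}(\tau)\,d\tau\le\sum_{u\in Q_i}\sum_wK_{uw}\min(s^p,\omega_{uw})\frac{d_j(u,w)}s\le\operatorname{vol}(Q_i)^{1-1/p}\,\mathcal E(d_j)^{1/p}\le2^{(i+1)(1-2\eta)}.$$
Therefore,
$$\int_{1/3}^{2/3}\frac{\operatorname{price}(\tau)}{\operatorname{size}(\tau)^{1-\eta}}\,d\tau\le\sum_{i\ge0}\frac{2^{(i+1)(1-2\eta)}}{2^{(i-1)(1-\eta)}}=O(1).$$
So we can choose $\tau$ with $\operatorname{price}(\tau)=O(\operatorname{size}(\tau)^{1-\eta})$.

*The total price is small.* Let $\Pi$ be the total price of all splits. The splits of size at most $\rho$ contribute $O(\kappa\rho^{1-\eta})=O(V\rho^{-\eta})$. For $t\ge1$, at most $3V/t$ splits have size greater than $t$. Indeed, they are the branching nodes in the tree of parts of volume greater than $t$, and the leaves of this tree are disjoint. So the splits of size in $(2^i\rho,2^{i+1}\rho]$ contribute $O(V(2^i\rho)^{-\eta})$. Summing over $i\ge0$ gives $\Pi=O(V\rho^{-\eta})$.

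*The total price pays for the long pairs.* Consider a long pair $u,w$ just after it is processed. All splits so far had $s\ge e(u,w)$. There are two cases.

- The pair has been separated. Then it contributed at least $K_{uw}e(u,w)^p$ to $\Pi$.
- One endpoint, say $u$, is not alive. Then more than half of the mass of $K_u$ has been separated from $u$, by splits with $s^p>a_u/4$. So pairs containing $u$ contributed at least $a_u/8$ to $\Pi$.

Let $U$ be the set of endpoints that arise in the second case. Each separated pair has two endpoints, so $\sum_{u\in U}a_u\le16\Pi$. Counting both orders of each pair, the long pairs contribute at most $2\Pi+2\sum_{u\in U}a_u\le34\Pi$ to $V$. Thus $V/2\le O(V\rho^{-\eta})$, and $\rho=O(1)$. ∎

Let $W_j(u,w)$ be the earthmover distance between $K_u$ and $K_w$ with respect to $d_j$. That is, it is the minimum of $\mathbf E\,d_j(u',w')$ over all couplings of $u'\sim K_u$ and $w'\sim K_w$. Let $\delta=\max_jW_j$. These are metrics on $F$, and they can be computed in polynomial time.

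**Lemma 12.** Suppose that $\mathcal E(d_j)=O(1)$ for all $j$. Then:

(a) $|d_j(u,w)-W_j(u,w)|\le\mathcal R_j(u)+\mathcal R_j(w)$ for all $u,w,j$;

(b) $\mathcal E(W_j)=O(1)$ for all $j$;

(c) $\mathcal E(\delta)=O(\kappa)$.

*Proof.* The earthmover distance from $u$ to $K_u$ is at most $\mathcal R_j(u)$. This gives (a), and (a) implies (b).

For (c), consider the walk $K^3$. It satisfies $(K^3)_{uw}\le\lambda_w$, so its width is at most $\kappa$. The energy of $d_j$ under $K^3$ is at most $3^p\mathcal E(d_j)=O(1)$. Let $\mathcal R'_j$ and $e'$ be defined with respect to $K^3$. By Lemma 11 and scaling, $\sum_{u,w}(K^3)_{uw}e'(u,w)^p=O(\kappa)$. By the definition of $e'$,
$$d_j(u',w')\le12\mathcal R_j'(u')+12\mathcal R'_j(w')+e'(u',w')\qquad\text{for all }u',w'.$$
Also, $\sum_{u'}K_{uu'}\mathcal R_j'(u')^p\le\lambda_u\sum_{u'}\mathcal R_j'(u')^p=O(\lambda_u)$. Using the independent coupling and Jensen's inequality, we get
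$$W_j(u,w)^p\le\sum_{u',w'}K_{uu'}K_{ww'}d_j(u',w')^p=O\Big(\lambda_u+\lambda_w+\sum_{u',w'}K_{uu'}K_{ww'}e'(u',w')^p\Big).$$
The right-hand side does not depend on $j$, so it also bounds $\delta(u,w)^p$. Multiplying by $K_{uw}$ and summing gives
$$\mathcal E(\delta)=O\Big(\kappa+\sum_{u',w'}(K^3)_{u'w'}e'(u',w')^p\Big)=O(\kappa).\qquad∎$$

### 4.4 Sampling Centers

**Lemma 13.** Let $K$ be a walk of width $\kappa$ on $F$ with $\mathcal E(d_j)=O(1)$ for all $j$. In expected polynomial time we can find an $O(1)$-good soft clustering of $F$ with $O(\kappa)$ clusters.

*Proof.* For a metric $D$, let $c_D(w)=\sum_uK_{uw}D(u,w)^p$, so that $\sum_wc_D(w)=\mathcal E(D)$. Let
$$\gamma=2^{-p-1},\qquad s_t=4^{t+1}/\gamma,\qquad q_{wt}=\min\big\{1,\ s_t(\lambda_w+c_\delta(w))\big\}.$$
For each $t\ge1$, put each $w$ in a set $S_t$ with probability $q_{wt}$. All these choices are independent. The following procedure gives every point $u$ a distribution $\xi_u$ over centers.

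> **Algorithm 2.** Let $B=F$. For $t=1,2,\dots$, until $B$ is empty:
> 1. *Peel.* While some $u\in B$ has $K(u,B)<\gamma$, set $\xi_u=\sum_{v\in F\setminus B}K_{uv}\,\xi_v/K(u,F\setminus B)$ and remove $u$ from $B$. Let $B_t$ be the set that remains.
> 2. *Sample.* Open the centers in $B_t\cap S_t$. For $u\in B_t$, let $\chi(u)=\sum_{w\in B_t\cap S_t}K_{uw}/q_{wt}$. If $\chi(u)\ge\gamma/2$, set $\xi_u(w)=K_{uw}/(q_{wt}\chi(u))$ for $w\in B_t\cap S_t$, and remove $u$ from $B$.

*Number of centers.* The set $B_t$ is independent of $S_t$. Condition on $B_t$, and let $u\in B_t$. Then $\chi(u)$ has mean $K(u,B_t)\ge\gamma$. Its variance is at most $K(u,B_t)/s_t$, since $K_{uw}/q_{wt}\le1/s_t$ whenever $q_{wt}<1$. By Chebyshev's inequality, $u$ stays in $B$ with probability at most $4/(\gamma s_t)=4^{-t}$. Hence
$$\Pr[u\in B_t]\le2^{-t(t-1)}.\tag{8}$$
By Lemma 12(c), the expected number of open centers is at most $\sum_t2^{-t(t-1)}s_t\,(\kappa+\mathcal E(\delta))=O(\kappa)$.

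*Assignment cost.* Fix a metric $D$, and let
$$\psi_D(u)=\sum_w\xi_u(w)D(u,w)^p,\qquad Z_D=\sum_t\sum_{w\in B_t\cap S_t}c_D(w)/q_{wt}.$$
Let $\Psi_0$ and $\Psi_1$ be the sums of $\psi_D(u)$ over the points removed by sampling and by peeling, respectively. Then $\Psi_0\le2Z_D/\gamma$. For a peeled point $u$, the triangle inequality gives
$$\psi_D(u)\le2^p\sum_{v\text{ removed before }u}K_{uv}\big(D(u,v)^p+\psi_D(v)\big).$$
If $v$ was itself peeled, the points removed after $v$ have $K_v$-mass less than $\gamma$. Summing over peeled $u$ therefore gives $\Psi_1\le2^p\mathcal E(D)+2^p\Psi_0+2^p\gamma\Psi_1$. Since $2^p\gamma=1/2$, we obtain
$$\sum_u\psi_D(u)=O(\mathcal E(D)+Z_D).\tag{9}$$

By (8), $\mathbf EZ_\delta=O(\mathcal E(\delta))=O(\kappa)$. To bound $Z_{W_j}$, let $t_0=1+\lceil\sqrt{\log_2\ell}\,\rceil$.

- Rounds $t\le t_0$ contribute at most $\sum_{t\le t_0}\sum_{w\in S_t}c_{W_j}(w)/q_{wt}$. This is a sum of independent variables with mean $O(\sqrt{\log\ell})$. Since $W_j\le\delta$, each variable is at most $\max(\mathcal E(W_j),1/s_t)=O(1)$. By (C1), this sum is $O(\Lambda)$ for all $j$ with probability at least $1-1/\ell$.
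- By (8), rounds $t>t_0$ contribute $O(1/\ell)$ in expectation. Summed over all $j$, this is $O(1)$.

By Markov's inequality and (9), the following hold together with probability at least $1/2$: there are $O(\kappa)$ open centers, $\sum_u\psi_\delta(u)=O(\kappa)$, and $\sum_u\psi_{W_j}(u)=O(\Lambda)$ for all $j$. We repeat until they do.

*The soft clustering.* Make every point with $\psi_\delta(u)>1$ a singleton cluster. There are $O(\kappa)$ such points. For every other $u$, delete from $\xi_u$ the centers $w$ with $\delta(u,w)^p>2$, and renormalize. By Markov's inequality, this at most doubles each remaining entry. Each open center $w$ now defines a soft cluster $u\mapsto\xi_u(w)$. For $u,u'$ in its support, Lemma 12(a) gives
$$d_j(u,u')\le\mathcal R_j(u)+W_j(u,w)+W_j(u',w)+\mathcal R_j(u').\tag{10}$$
Each term is $O(1)$, so the diameter is $O(1)$. By (10) and Claim 5, the cost for group $j$ is $O\big(\sum_u\mathcal R_j(u)^p+\sum_u\psi_{W_j}(u)\big)=O(\Lambda)$. ∎

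### 4.5 Refreshing the Clustering

*Proof of Lemma 9.* Let $F=\{u:x^0_{u*}\ge1/2\}$. We cluster $P\setminus F$ and $F$ separately.

For $u\notin F$ and $i\in[m]$, let $\nu_i(u)=x^i_{u*}/(1-x^0_{u*})\le2x^i_{u*}$. This is a soft clustering of $P\setminus F$ with at most $m$ clusters. Fix $i$. For $u$ in the support of $\nu_i$, define a distribution $\pi_u(v)=x^i_{uv}/x^i_{u*}$. By (1), $\pi_u\le\frac32\bar\mu_i$. So any two of these distributions overlap:
$$\sum_v\min(\pi_u(v),\pi_w(v))=2-\sum_v\max(\pi_u(v),\pi_w(v))\ge\tfrac12 .$$
By (6), the diameter of $\nu_i$ is at most $4$. Averaging the triangle inequality over the overlap gives
$$d_j(u,w)^p\le2^p\big(d_j^p(u,\pi_u)+d_j^p(w,\pi_w)\big).$$
By Claim 5, $\Phi_j(\nu_i)\le2^{p+2}\sum_{u,v}x^i_{uv}d_j(u,v)^p$. By (2), the sum of these costs over $i$ is $O(1)$.

Suppose that $F\ne\emptyset$. For $u\in F$ and $v\in P$, let $z_{uv}=x^0_{uv}/x^0_{u*}$, so that $z_{uv}\le2x^0_{uv}\le2y_v$. Define
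$$K_{uw}=\sum_{v:\,z_{*v}>0}z_{uv}z_{wv}/z_{*v}\qquad(u,w\in F).$$
This is a walk on $F$. We have $\lambda_w\le\sum_v2y_vz_{wv}/z_{*v}$. So its width is at most $2y_*$, which is at most $4\theta_*$ by (7). The triangle inequality through $v$ and (2) give $\mathcal E(d_j)\le2^p\sum_{u,v}z_{uv}d_j(u,v)^p=O(1)$. Lemma 13 gives an $O(1)$-good soft clustering of $F$ with $O(\theta_*)$ clusters. We return the union of the two soft clusterings. ∎

## 5 Step 2: Rounding Good Soft Clusterings

*Proof of Theorem 2.* Let $\mu_1,\dots,\mu_m$, with $m\le k$, be the soft clustering from Theorem 10. Independently assign each point $u$ to an index $i(u)$, choosing $i$ with probability $\mu_i(u)$. This gives a partition into at most $k$ clusters. By Claim 5, its cost for group $j$ is at most $2^pZ_j$, where
$$Z_j=\sum_ud_j^p(u,\bar\mu_{i(u)}).$$
The terms of $Z_j$ are independent. Each is $O(1)$ by the bound on the diameter. Also, $\mathbf EZ_j=\sum_i\Phi_j(\mu_i)=O(\Lambda)$. By (C2), with probability at least $1-1/\ell$, all $Z_j$ are $O(\log\ell/\log\log\log\ell)$. We repeat until this holds. The theorem follows because the optimal cost is $\Omega(1)$ after scaling. ∎

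## 6 Bicriteria Approximation

*Proof of Theorem 4.* Solve the LP with variables $x^0$ and $y$ only, subject to (1), (2), and $y_*\le k$. It is feasible: treat every cluster of $\mathcal O$ as free in the proof of Lemma 7. The construction in Section 4.5 gives a walk on $P$ of width at most $2k$ with $\mathcal E(d_j)=O(1)$.

Let $L=\ln\ell$, and run Algorithm 2 with every $s_t$ multiplied by $L$. It opens $O(kL)$ centers in expectation, and $\mathbf EZ_\delta=O(k)$ as before.

In round 1, every term of $\chi(u)$ and of $Z_{W_j}$ is either deterministic or at most $1/s_1\le 1/(8L)$. We may split a deterministic term into small ones, so Theorem 6 applies with $M=1/(8L)$. Thus round 1 contributes $O(1)$ to every $Z_{W_j}$ with probability at least $1-1/\ell$. Since $\mathbf E\chi(u)=1$, each point survives round 1 with probability at most $1/\ell$. Hence $\Pr[u\in B_t]=O(2^{-t(t-1)}/\ell)$ for $t\ge2$, and the later rounds contribute $O(1)$ to $\sum_j Z_{W_j}$ in expectation.

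By (9), with constant probability we have $O(kL)$ centers, $\sum_u\psi_\delta(u)=O(k)$, and $\sum_u\psi_{W_j}(u)=O(1)$ for all $j$.

Make the $O(kL)$ points with $\psi_\delta(u)>1/L$ singletons. Independently assign every other point $u$ to a center $w(u)$ drawn from $\xi_u$, conditioned on $\delta(u,w(u))^p\le2/L$. Then $\sum_uW_j(u,w(u))^p$ has mean $O(1)$, and its terms are at most $2/L$. By Theorem 6, it is $O(1)$ for all $j$ with probability at least $1-1/\ell$. In that case the partition has cost $O(1)$, by (10) and Claim 5. We repeat until we succeed. ∎

## 7 Hardness of Approximation

Our algorithm makes two kinds of choices: which clusters to close, and where to send their points. The reduction makes both hard at once. The first choice will overload some group by a factor $a$, and the second will multiply this overload by a factor $b$.

### 7.1 Label Cover and Tests

A Label Cover instance consists of a bipartite graph $(X,Y,E)$, alphabets $\Sigma,\Sigma'$, and maps $\pi_{xy}:\Sigma\to\Sigma'$ for $xy\in E$. A labeling satisfies edge $xy$ if $\pi_{xy}$ maps the label of $x$ to the label of $y$. In this section, $n$ denotes the size of a 3-SAT formula.

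**Theorem 14 (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).** For $0<\varepsilon\le1/2$, a 3-SAT formula of size $n$ can be transformed in time $n^{O(\log(1/\varepsilon))}$ into a Label Cover instance on a biregular graph, with degrees and alphabet sizes $(1/\varepsilon)^{O(1)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most an $\varepsilon$ fraction of them.

**Theorem 15 (Linial et al., 1997).** Given a finite set $\mathcal U$, an integer $a$, and $\zeta\in(0,1)$, one can deterministically construct, in time $\operatorname{poly}(|\mathcal U|a/\zeta)$, a set $\mathcal H\subseteq\mathcal U^a$ that meets every product $R_1\times\dots\times R_a\subseteq\mathcal U^a$ of density at least $\zeta$.

Assume that $n$ is large. Let $a=\lceil\log_2n\rceil$, let $b$ be the power of two in $[\log_2a,2\log_2a)$, and let $g=ab$. Apply Theorem 14 with $\varepsilon=1/(4a^2)$. Let $N=|X|$ and $I=X\times\Sigma$. We call $(x,\sigma)\in I$ an *option* with *question* $x$. Its *projection* to a neighbor $y$ of $x$ is $\pi_{xy}(\sigma)$. If the formula is satisfiable, let $\mathcal L\subseteq I$ be the $N$ options used by a labeling that satisfies all edges.

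**Claim 16.** Suppose that the formula is unsatisfiable. Let $A$ be a set of at least $\varphi N$ options with distinct questions, and let $r\le \varphi/\varepsilon$. Choose a uniformly random $y\in Y$ and independent uniformly random neighbors $x_1,\dots,x_r$ of $y$. With probability at least $(\varphi-r\varepsilon)^r$, the set $A$ has an option for each $x_s$, and these options have pairwise distinct projections to $y$.

*Proof.* Let $\varphi_y$ be the fraction of neighbors of $y$ that have an option in $A$. Let $\varepsilon_y$ be the largest fraction of neighbors of $y$ whose options in $A$ have one common projection to $y$. By biregularity, $\mathbf E\varphi_y\ge\varphi$. Labeling each $y$ by its most frequent projection shows that $\mathbf E\varepsilon_y\le\varepsilon$. Given $y$, the event has probability at least $\max(0,\varphi_y-r\varepsilon_y)^r$. The claim follows from Jensen's inequality. ∎

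A *clash* is a set of $a$ options whose questions are all neighbors of one vertex $y$, and which either all have the same question or have pairwise distinct projections to $y$.

**Claim 17.** If the formula is satisfiable, every clash contains at most one option of $\mathcal L$. Otherwise, every set of $N$ options contains a clash.

*Proof.* The options in $\mathcal L$ have distinct questions, and their projections to each $y$ agree. This gives the first statement. For the second, if some question occurs $a$ times, we have a clash. If not, at least $N/a$ questions occur. Keep one option for each, and apply Claim 16 with $\varphi=1/a$ and $r=a$. ∎

A *test* is a random set $T\subseteq I$ of one of the following two types, each chosen with probability $1/2$.

1. Choose a uniformly random $x\in X$, and let $T=\{x\}\times\Sigma$.
2. Choose $y,x_1,\dots,x_b$ as in Claim 16, and choose $h:\Sigma'\to[b]$ from a $b$-wise independent family with uniform values. Let $T=\{(x_s,\sigma):s\in[b],\ h(\pi_{x_sy}(\sigma))=s\}$.

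Polynomials of degree less than $b$ over a field of characteristic two give such a family of size at most $(2b|\Sigma'|)^b$. So a test is determined by a uniformly random seed from a set $\mathcal U$ with $\log|\mathcal U|=O(\log n\log a+b\log a)=O(ab)$.

**Claim 18.** If the formula is satisfiable, every test contains at most one option of $\mathcal L$. Otherwise, let $A$ be a multiset of $N$ options in which each question occurs fewer than $g$ times. Then a test contains at least $b$ elements of $A$, counted with multiplicity, with probability at least
$$\alpha:=\tfrac12\min\big\{(4b^2)^{-b},\ 1/(2g)\big\}=b^{-O(b)}.$$

*Proof.* The first statement is clear for tests of type 1. In a test of type 2, all options of $\mathcal L$ at neighbors of $y$ have the same projection $\sigma'$. So only the index $s=h(\sigma')$ contributes an option of $\mathcal L$.

For the second statement, suppose first that at least $N/(2b)$ questions occur in $A$. Keep one option for each, and consider a test of type 2. By Claim 16, with probability at least $(4b)^{-b}$, the questions $x_1,\dots,x_b$ have options with distinct projections. Given this, all $b$ of these options lie in $T$ with probability $b^{-b}$.

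Now suppose that fewer than $N/(2b)$ questions occur. Those that occur fewer than $b$ times account for at most $N/2$ elements of $A$. So at least $N/(2g)$ questions occur at least $b$ times. A test of type 1 picks one of them with probability at least $1/(2g)$. ∎

### 7.2 The Reduction

*Proof of Theorem 3.* For each option $i\in I$, create a *gadget*. It has $N$ *light* points and, for each $e\in I$, a *block* $(i,e)$ of $g$ points. Let
$$k=|I|(|I|+1)-N .$$
Each group has a line metric $d(u,v)=|\phi(u)-\phi(v)|$ given by a function $\phi$. For each gadget, create a *separating* group with $\phi=g$ on this gadget and $\phi=0$ elsewhere.

Every other group is given by a set $M\subseteq I\times I$. Its function equals $1$ on the blocks in $M$ and $0$ on all other points. For such a group, the cost of a cluster is the smaller of its number of zeros and its number of ones. Let $\mathcal H\subseteq\mathcal U^a$ be given by Theorem 15 with $\zeta=\alpha^a$, and regard its elements as tuples of tests. We use the following sets $M$:

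- **(G1)** $\{(i,e)\}$, for all $i,e\in I$;
- **(G2)** $\{i\}\times(\{x\}\times\Sigma)$, for all $i\in I$ and $x\in X$;
- **(G3)** $\bigcup_{s=1}^a\{i_s\}\times T_s$, for every clash $\{i_1,\dots,i_a\}$, listed in a fixed order, and every $(T_1,\dots,T_a)\in\mathcal H$.

*Completeness.* Suppose that the formula is satisfiable. Make every block a cluster. For $i\notin\mathcal L$, the light points of gadget $i$ form one more cluster. For $i\in\mathcal L$, add one light point to each of the $N$ blocks $(i,e)$ with $e\in\mathcal L$. This gives $k$ clusters. The separating groups have cost $0$. The group given by $M$ has cost $|M\cap(\mathcal L\times\mathcal L)|$, which is at most $1$ by Claims 17 and 18.

*Soundness.* Suppose that the formula is unsatisfiable and that some partition into at most $k$ clusters has fair cost less than $g$. Because of the separating groups, no cluster meets two gadgets. Every block forms a strict majority of some cluster, since otherwise its group in (G1) would have cost $g$. So each gadget contains at least $|I|$ clusters. By the choice of $k$, at least $N$ gadgets contain exactly $|I|$ clusters. Call these gadgets *closed*.

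In a closed gadget $i$, every cluster has a majority block $(i,e)$. For each light point of the gadget, record the option $e$ of its cluster. This gives a multiset $A_i$ of $N$ options. If $(i,e)\in M$, the ones are a strict majority in this cluster, so the group given by $M$ pays for each light point in it. Hence the cost of this group is at least
$$\sum_{i\text{ closed}}\big|\{e\in A_i:(i,e)\in M\}\big|,\tag{11}$$
where elements are counted with multiplicity. By (G2), each question occurs fewer than $g$ times in $A_i$.

By Claim 17, the closed gadgets contain a clash $\{i_1,\dots,i_a\}$. Let $R_s\subseteq\mathcal U$ be the set of seeds whose tests contain at least $b$ elements of $A_{i_s}$. By Claim 18, each $R_s$ has density at least $\alpha$. So $\mathcal H$ contains a tuple from $R_1\times\dots\times R_a$. By (11), the corresponding group in (G3) has cost at least $ab=g$. This is a contradiction.

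*Parameters.* We have $|I|,|Y|\le2^{O(ab)}$. There are at most $|Y|\cdot a^{O(a)}=2^{O(ab)}$ clashes, and $|\mathcal H|\le2^{O(ab\log b)}$. After duplicating groups, we may assume that $\log\ell=\Theta(ab\log b)$. Then $\log\log\ell=\Theta(b)$ and $\log\log\log\ell=\Theta(\log b)$. The gap is therefore
$$g=ab=\Theta\Big(\frac{\log\ell}{\log\log\log\ell}\Big).$$
The reduction is deterministic and takes time $2^{O(ab\log b)}\le n^{O((\log\log n)^2)}$. A randomized polynomial-time algorithm with ratio less than $g$ would thus decide 3-SAT in randomized time $n^{O((\log\log n)^2)}$. ∎

## Appendix A. Finding the Scale and Bounding the Bit Length

**The scale.** Call two points equivalent if they are at distance $0$ in every metric. The optimal cost is $0$ exactly when there are at most $k$ equivalence classes, and in that case we output them.

Otherwise, let $d_{\min}$ and $d_{\max}$ be the smallest and largest positive distances in the input. The optimal pairwise cost lies between $2^{1-p}d_{\min}^p$ and $n\,d_{\max}^p$. So one of polynomially many scalings of the metrics by a power of two puts it in $(2^{-p},1]$. We try all of them, abandon a run if one of its LPs is infeasible, and return the best partition found. The running-time analysis uses only the LP constraints, so it holds for every scaling.

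**The bit length.** The soft clustering produced by Refresh in Algorithm 1 has at most $n$ clusters. After each Refresh, round every $\mu_i(u)$ down to a multiple of $1/(2n)$, and renormalize at each point. This does not enlarge any support, and it at most doubles each value. By Claim 5, the cost grows by a factor of at most $2^{p+1}$, which we absorb into $c_0$. Only $O(1)$ iterations take place between two such roundings, so all numbers have polynomial length.

If $p$ is not an integer, we use rational approximations of the $p$-th powers within a constant factor, rounding down in the LP. This affects only the constants.
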